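\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\clip}{clip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{A nearly optimal spectral gap for mixtures of position-dependent Random Walk Metropolis kernels on log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how fast a Metropolis--Hastings algorithm with proposal $\N(x,\Sigma(x))$ can converge when the covariance is matched to the target. For every log-concave density on $\R^d$ we construct $O(\log 2d)$ such kernels whose equally weighted mixture has spectral gap at least $c/(d\log^6 2d)$, where $c$ is a universal constant. No smoothness, strong convexity or bound on the support is assumed. All but one of the kernels are obtained from a single metric, the Hessian of a regularised moment map, by varying the step size. We also show that for large $d$ there is a convex body on which every mixture of Gaussian proposals centred at the current state has spectral gap at most $C\log^4 d/d$. The worst-case optimal rate is therefore $1/d$ up to logarithms, whereas without position dependence it is at most $2^{-d}$. The results concern numbers of iterations, and we do not give an efficient way to compute the metric.
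\end{abstract}

\section{Introduction}

A Metropolis--Hastings algorithm explores a distribution $\pi(\cdot)$ on $\R^d$ by proposing moves and rejecting some of them, and its efficiency is decided by the proposal. The simplest choice is a Gaussian with fixed covariance centred at the current state, which gives the \emph{Random Walk Metropolis} (RWM). On smooth product targets the RWM needs of order $d$ iterations \cite{rgg}. If $\pi\propto e^{-U}$ with $mI\preceq\nabla^2U\preceq MI$, then after tuning its spectral gap is at least of order $m/(Md)$ \cite{alpw}. Log-concavity alone gives no comparable guarantee, because a fixed covariance cannot suit both the bulk of a distribution and its corners.

The natural remedy is to let the covariance change with the state. Livingstone \cite{livingstone} named this the \emph{Position-dependent Random Walk Metropolis} (PDRWM) and showed through examples that it can create or destroy geometric ergodicity. In particular, a covariance that shrinks with the width of a narrowing ridge can succeed where every fixed covariance fails. That covariance was designed by hand for one density in the plane. One would like to know whether a good covariance exists for every member of a large class of targets, what it is, and what rate it gives.

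Quantitative answers are known mainly for polytopes, where the PDRWM built from a barrier function is called the Dikin walk \cite{kn}. The best mixing bounds for it that we know of are of order $d^2$ up to logarithms \cite{chenkook,lu}. The bounds for the ball walk and hit-and-run on a general convex body are also at best quadratic \cite{kls,zhang,kookvempala}. Other kinds of sampler do better when the number $m$ of facets is small, with $m^{1/3}d^{4/3}$ iterations in \cite{gkv} and $m$ in \cite{gsty}, again up to logarithms. In continuous time the picture is complete: under mild regularity conditions there is a metric for which the Langevin diffusion has spectral gap one \cite{fathi,ctz}. This says nothing about how long a Gaussian step can be before it is rejected, and the metric may degenerate or vary abruptly.

In this article we determine the best achievable rate over all log-concave targets, up to logarithms, when the covariance function may be drawn at random from a short list. The answer is $1/d$. The classical scaling for smooth product targets can thus be recovered for every log-concave density, including the uniform distribution on any convex body, and on some convex body it cannot be improved. Unlike the algorithmic results above, ours takes no account of the cost of finding the covariance.

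Section \ref{sec:markov} recalls what we need about spectral gaps, and Section \ref{sec:pdrwm} describes the algorithm. The main result is in Section \ref{sec:main} and the matching example is in Section \ref{sec:hard}. Proofs are in Appendix \ref{app:proofs}, and the published results that they use are stated in Appendix \ref{app:facts}. We use the same letter for a distribution and its Lebesgue density. The letters $c$ and $C$ denote positive universal constants which may change from line to line.

\section{Markov Chains \& Spectral Gaps}
\label{sec:markov}

For a Markov kernel $P$ with invariant distribution $\pi(\cdot)$, put
\[
\Dir(P,f)=\frac12\iint (f(x)-f(y))^2\,\pi(dx)P(x,dy),\qquad
\Gap(P)=\inf_f\frac{\Dir(P,f)}{\Var_\pi f},
\]
where the infimum is over non-constant $f\in L^2(\pi)$. Suppose that $P$ is reversible with a positive gap. Then the lazy kernel $\bar P=(I+P)/2$ is geometrically ergodic \cite{rr}, and for any initial distribution $\nu(\cdot)$
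\begin{equation}\label{eq:mix}
\|\nu\bar P^t-\pi\|_{TV}\le\tfrac12\sqrt{\chi^2(\nu\,|\,\pi)}\;\bigl(1-\Gap(P)/2\bigr)^t .
\end{equation}
In addition, ergodic averages of any $f\in L^2(\pi)$ under $P$ satisfy a Central Limit Theorem with asymptotic variance at most $2\Var_\pi f/\Gap(P)$ \cite{kv}.

If $P$ is the Metropolis--Hastings kernel with proposal density $q(x,y)$, then
\begin{equation}\label{eq:dir}
\Dir(P,f)=\frac12\iint (f(x)-f(y))^2\,\bigl[\pi(x)q(x,y)\wedge\pi(y)q(y,x)\bigr]\,dx\,dy .
\end{equation}
The gap is a demanding measure of performance. If the chain is trapped in some set then the gap is small, however little probability that set has. The following observation is well known for the ball walk (e.g.\ \cite{corner}).

\begin{Proposition}\label{prop:cube}
Let $\pi(\cdot)$ be uniform on a cube in $\R^d$. Every mixture of RWM kernels with fixed positive-definite covariances and fixed weights has spectral gap at most $2^{-d}$.
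\end{Proposition}

\section{Position-dependent Random Walk Metropolis}
\label{sec:pdrwm}

A \emph{PDRWM kernel} is a Metropolis--Hastings kernel with proposal $\N(x,\Sigma(x))$. Our choice of $\Sigma(x)$ combines three ideas from the literature.

\begin{enumerate}
\item \emph{The moment map.} A distribution $\mu(\cdot)$ with a density and mean zero is the image of $e^{-\varphi(y)}dy$ under $\nabla\varphi$ for some convex $\varphi$ \cite{cek}. Let $\varphi^*$ be the Legendre transform and, when it is smooth, put $G=\nabla^2\varphi^*$. Fathi \cite{fathi} showed that $G^{-1}$ is a Stein kernel, so that $dX_t=-X_t\,dt+\sqrt{2G(X_t)^{-1}}\,dB_t$ is reversible for $\mu(\cdot)$. Cui, Tong \& Zahm \cite{ctz} showed that this is an optimal preconditioning of the Langevin diffusion. For a Gaussian target $G^{-1}$ is the covariance matrix, and for the cube $[-1,1]^d$ it is diagonal with entries $(1-x_i^2)/2$.

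\item \emph{Extra variance along the drift.} Directional Metropolis--Hastings \cite{mallik} and the Hop kernel \cite{hop} enlarge the proposal variance along the gradient, which lets a centred proposal imitate one with a drift. The drift of the diffusion above is $-x$, so we add variance in the radial direction.

\item \emph{A random step size.} Drawing the step size afresh at each iteration makes Metropolis--Hastings algorithms more robust \cite{grazzi}. Qin \cite{qin} used this to obtain a spectral gap for the Metropolis-adjusted Langevin algorithm on smooth, strongly log-concave targets.
\end{enumerate}

Let $n=C_0d$, where $C_0$ is a large universal constant, and put $J=\lceil20\log_2n\rceil$ and $h_j=2^{-j}/n$. Write $\Sigma_\pi$ for the covariance matrix of $\pi(\cdot)$. Given a point $x_0$ and positive-definite matrices $G(x)$, define
\begin{equation}\label{eq:cov}
\begin{aligned}
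\Sigma_j(x)&=2h_j\,G(x)^{-1}+h_j^2\,(x-x_0)(x-x_0)^T,\qquad 0\le j<J,\\
\Sigma_*(x)&=n^{-4}\,\Sigma_\pi+n^{-2}\,(x-x_0)(x-x_0)^T .
\end{aligned}
\end{equation}
Let $P_j$ and $P_*$ be the corresponding PDRWM kernels for $\pi(\cdot)$. The algorithm picks one of them uniformly at each iteration, so its kernel is
\begin{equation}\label{eq:P}
P=\frac1{J+1}\Bigl(P_*+\sum_{j=0}^{J-1}P_j\Bigr).
\end{equation}
We take $G$ from the moment map of a smoothed version $\mu(\cdot)$ of $\pi(\cdot)$ with mean $x_0$, regularised as in Delalande \& Farinelli \cite{df}. The exact definitions are in Lemmas \ref{lem:mu} and \ref{lem:G}. Smoothing is used only to design the proposal, and $P$ is exactly reversible for $\pi(\cdot)$.

\section{Results for log-concave targets}
\label{sec:main}

\begin{Theorem}\label{thm:main}
There are universal constants $C_0$ and $c>0$ with the following property. For every $d\ge1$ and every log-concave density $\pi$ on $\R^d$, there are a point $x_0$ and a smooth positive-definite $G$ such that the kernel \eqref{eq:P} satisfies
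\[
\Gap(P)\ge\frac{c}{d\log^6(2d)} .
\]
\end{Theorem}

The density may be discontinuous at the boundary of its support, and the support may be unbounded. Section \ref{sec:markov} gives the following consequence at once.

\begin{Corollary}
For the kernel of Theorem \ref{thm:main}, the lazy chain is geometrically ergodic. From an initial distribution with $\chi^2(\nu\,|\,\pi)\le M$, where $M\ge1$, it is within total variation distance $\delta\in(0,1)$ of $\pi(\cdot)$ after $Cd\log^6(2d)\log(2M/\delta)$ iterations. Under $P$, every $f\in L^2(\pi)$ has asymptotic variance at most $Cd\log^6(2d)\Var_\pi f$.
\end{Corollary}

The intuition is as follows. The diffusion has a gap of order one, so a chain which imitates it for time $h$ at each step should have a gap of order $h$. The imitation is good at $x$ when $h|T(x)|^2$ is small, where $|T|$ is the Hilbert--Schmidt norm of the derivative of $G$, measured in the metric $G$. Analyses of the Dikin walk bound such derivatives at every point. This is not possible here, since for the cube $|T|$ is unbounded. Nor would a bound on the average of $|T|^2$ be enough, since the points where it is large could form a thin wall that the chain cannot cross.

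What does hold, for every log-concave target, is the Hardy inequality
\begin{equation}\label{eq:hardyintro}
\int|T|^2u^2\,d\mu\le Cd\log^2n\int\bigl(u^2+\nabla u^TG^{-1}\nabla u\bigr)\,d\mu .
\end{equation}
It says that the step size has to be reduced only in regions which the diffusion leaves quickly, and that the two effects cancel. A multiscale argument (Lemma \ref{lem:glue}) turns this into a spectral gap by using, at each point, the largest step size that is safe there. The kernel $P_*$ has a supporting role. It smooths on the smallest scale, and it moves the chain slightly inwards to where $\pi$ and $\mu$ are comparable.

\section{A worst-case target}
\label{sec:hard}

One might hope that a cleverer covariance would always beat $1/d$. The next result rules this out, even if the mixture weights depend on the state and the acceptance rule is arbitrary.

\begin{Theorem}\label{thm:hard}
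For all sufficiently large $d$ there is a convex body $\mathcal K\subset\R^d$ with the following property. Let $P$ leave the uniform distribution on $\mathcal K$ invariant. Suppose that for each $x\in\mathcal K$ there is a probability measure $m_x$ on positive semi-definite matrices such that
\[
P(x,A\setminus\{x\})\le\int\N(x,\Sigma)(A)\,m_x(d\Sigma)\qquad\text{for all Borel sets }A .
\]
Then $\Gap(P)\le C\log^4d/d$.
\end{Theorem}

The body is the unit ball cut by a very large number of random half-spaces. Almost all of its volume lies in a shell of thickness about $\log d/d$, of which it occupies only a small and scattered part. A Gaussian that is spread out in many directions misses this part, however its covariance is tuned. A Gaussian that is long in only a few directions rarely stays in the shell.

Together the two theorems show that, for large $d$,
\[
\frac{c}{d\log^6d}\ \le\ \inf_{\pi}\ \sup_{P}\ \Gap(P)\ \le\ \frac{C\log^4d}{d},
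\]
where $\pi$ ranges over log-concave densities on $\R^d$ and $P$ over finite mixtures of PDRWM kernels for $\pi$.

\section{Discussion}

Position dependence changes the worst-case spectral gap of random walk mixtures on log-concave targets from exponentially small to nearly $1/d$. The metric that achieves this is a regularised form of the one already known to be optimal in continuous time, so that metric survives discretisation at a cost of a factor $d$, up to logarithms. The construction also suggests two cheap additions to a position-dependent sampler, namely a step size drawn from a geometric grid and a little extra variance in the radial direction.

Two limitations should be kept in mind. First, $G$ solves a Monge--Amp\`ere equation, and finding it may be as hard as the sampling problem. Theorem \ref{thm:main} is best read as a benchmark for methods that learn a covariance or derive one from a barrier or a Hessian \cite{kn,gc}. Second, the proof uses the mixture in an essential way. We do not know whether a single PDRWM kernel always attains the same rate. We have not tried to optimise the powers of the logarithm.

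\appendix
\section{Proofs}
\label{app:proofs}

The statement of Theorem \ref{thm:main} is affine invariant, so in Sections \ref{a:metric}--\ref{a:main} we assume that $\Sigma_\pi=I$. We write $\ell=\log n$. In these sections $c$ and $C$ do not depend on $C_0$, and we use without comment inequalities which hold once $C_0$ is large. Let $Vu=x\cdot\nabla u$, let $\|\cdot\|_F$ be the Frobenius norm, and let $\clip(s)=0\vee(s\wedge1)$. The labels (F1)--(F6) refer to Appendix \ref{app:facts}.

\subsection{Construction of the metric}\label{a:metric}

We first replace $\pi$ by a smooth density. Part (b) below says that it varies gently along rays. Elsewhere any power of $n$ would do.

\begin{Lemma}\label{lem:mu}
There is a point $x_0$ such that, after moving it to the origin, $\pi\propto e^{-U}$ with
\begin{equation}\label{eq:U}
U(x)\ge c|x|-Cd,\qquad U((1-t)x+tw)\le(1-t)U(x)+Ctd\quad(0\le t<1,\ |w|\le\tfrac1{20}).
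\end{equation}
Moreover there is a smooth density $\mu\propto e^{-W}$ with mean zero and $\int|x|\,d\mu\le n$ such that
\begin{enumerate}
\item[(a)] $n^{-8}I\preceq\nabla^2W\preceq n^{11}I$, $\ |\nabla W(x)|\le Cn^4+|x|$ and $W(x)\ge c|x|-Cd$;
\item[(b)] $VW\ge-Cd$ and $V(VW)\le10n\ell\,(VW+Cd)+e^{-n}|x|^2$;
\item[(c)] $\mu\le Ce^{-W/(2n)}\pi$, and hence $\mu\le C\pi$, on $\Omega=\{W\le n^2\}$;
\item[(d)] $\pi(e^{2/n}x)\le C\mu(x)$ if $W(x)\le n^2/2$, and $\pi(e^{2/n}x)\le Ce^{-n/2}\pi(x)$ otherwise.
\end{enumerate}
\end{Lemma}

\begin{proof}
Start with the mean $\bar x$ of $\pi$ at the origin and take $U=\log(\pi(\bar x)/\pi)$ lower semicontinuous. By (F1), $U\ge-Cd$ everywhere and $U\le Cd$ on $\{|x|\le1/9\}$. Suppose that $U(z)\le d$, and let $t=1/(2d)$ and $X\sim\pi$. By convexity $(1-t)X+tz$ has density at most $C\pi$, so its mean $tz$ has norm at most $C$. Thus $|z|\le Cd$, and convexity gives $U(x)\ge c|x|-Cd$. It follows that \eqref{eq:U} holds with the origin moved to any $x_0$ with $|x_0-\bar x|\le1/20$. Fix such an origin for now.

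Let $Z\sim\N(0,I)$, and let $\zeta$ have density $p(s)\propto e^{-Ns}$ on $[0,1]$, where $N=10n\ell$. Define
\[
U_0(x)=\min_y\{U(y)+n^4|x-y|\},\quad U_1(x)=\E\,U_0(x+n^{-6}Z)+n^{-8}|x-\bar x|^2,\quad W(x)=\E\,U_1(e^{1/n+\zeta}x).
\]
The function $U_0$ is convex and $n^4$-Lipschitz. It is at most $U$ and it also satisfies \eqref{eq:U}. Further,
\[
0\le U_1-U_0\le n^{-2}\sqrt d+n^{-8}(1+|x|)^2,\qquad 2n^{-8}I\preceq\nabla^2U_1\preceq(n^{10}+1)I .
\]
This gives (a). By convexity $VU_1\ge U_1-U_1(0)\ge-Cd$, and integration by parts in $s$ gives
\[
V(VW)(x)=N\,VW(x)-p(0)\,(VU_1)(e^{1/n}x)+p(1)\,(VU_1)(e^{1+1/n}x).
\]
Since $p(0)\le2N$ and $p(1)\le2Ne^{-N}$, this gives (b).

We claim that
\begin{equation}\label{eq:sandwich}
W(x)\le U(e^{2/n}x)+Cd/n\quad(|x|\le n^3),\qquad U(x)\le e^{-1/n}W(x)+Cd/n\quad(x\in\Omega).
\end{equation}
For the first bound, apply \eqref{eq:U} to $U_0$ when $\zeta\le1/n$. The event $\zeta>1/n$ has probability at most $n^{-10}$, and on it we use the Lipschitz property. For the second, \eqref{eq:U} gives $U_0(e^{1/n}x)\le W(x)+Cd/n$. So the minimiser $y$ in the definition of $U_0(e^{1/n}x)$ has $U(y)\le W(x)+Cd/n$ and $|e^{1/n}x-y|\le2n^{-2}$. Then $x=e^{-1/n}y+(1-e^{-1/n})w$ with $|w|\le2/n$, and \eqref{eq:U} applies again.

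Let $Z_U$ and $Z_W$ be the normalising constants, and note that $Z_U\ge n^{-Cd}$. By the linear growth of $U$ and $W$ we have $\Omega\subset\{|x|\le n^3\}$, and both $\int_{\Omega^c}(1+|x|)e^{-W}$ and $\int_{|x|>n^3}e^{-U}$ are at most $n^{Cd}e^{-n^2/2}\le e^{-n}Z_U$. With \eqref{eq:sandwich} this gives $|\log(Z_W/Z_U)|\le Cd/n$. Part (c) and the first half of (d) follow. If $W(x)>n^2/2$ then $U(e^{2/n}x)\ge n^2/2-C$, by \eqref{eq:sandwich} or by linear growth. Since $U(x)\le e^{-2/n}U(e^{2/n}x)+C$, the second half of (d) follows.

It remains to choose $x_0$. We have shown that $\mu\le(1+\eta)\pi$ on $\Omega$ with $\eta=Cd/n$, which gives $\int|x|\,d\mu\le n$. The measure $(1+\eta)\pi-\I_\Omega\mu$ is non-negative, is at most $2\pi$, and has mass at most $2\eta$. By the Cauchy--Schwarz inequality in each direction, the mean of $\mu$ is within $C\sqrt\eta\le1/20$ of $\bar x$. In the original coordinates $U_1$ does not depend on $x_0$, and $W(x)=\E\,U_1(x_0+e^{1/n+\zeta}(x-x_0))$. The mean of $\mu$ is therefore a continuous function of $x_0$ from a closed ball to itself, and Brouwer's theorem provides a fixed point.
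\end{proof}

\begin{Lemma}\label{lem:G}
Let $\varepsilon=n^{-61}$. There is a smooth convex $\varphi$ with $n^{-36}I\preceq\nabla^2\varphi\preceq n^9I$ such that $\nu(y)\propto\exp(-\varphi(y)-\varepsilon|y|^2/2)$ has mean zero and $\nabla\varphi$ pushes $\nu$ forward to $\mu$.
\end{Lemma}

\begin{proof}
The equation is that of \cite{df}. We solve it in a way which gives the bounds. Consider the convex functions $\phi$ with $\phi(0)=0$, $\nabla\phi(0)=0$ and $n^9$-Lipschitz gradient. They form a convex set which is compact under locally uniform convergence. For such a $\phi$ let $\nu_\phi\propto\exp(-\phi(y)-\varepsilon|y|^2/2+\theta\cdot y)$, with the unique $\theta$ that makes the mean zero. This $\theta$ minimises a strictly convex and coercive log-Laplace transform, so it is continuous in $\phi$.

By (F2) the Brenier map from $\nu_\phi$ to $\mu$ has Lipschitz constant at most $((n^9+\varepsilon)n^8)^{1/2}\le n^9$. Its potential, less an affine function, therefore lies in our set. It depends continuously on $\phi$, by the Arzel\`a--Ascoli theorem and uniqueness of Brenier maps. The Schauder--Tychonoff theorem gives a fixed point. Its Brenier potential $\varphi$ then pushes a centred density $\nu\propto\exp(-\varphi-\varepsilon|y|^2/2+\theta'\cdot y)$ forward to $\mu$. As $\int\nabla\log\nu\,d\nu=0$ and both measures are centred, $\theta'=0$. By (F2) the inverse map has Lipschitz constant at most $(n^{11}/\varepsilon)^{1/2}=n^{36}$, and $\varphi$ is smooth.
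\end{proof}

From now on $y=y(x)=\nabla\varphi^*(x)$ when it appears with $\varepsilon$, and
\[
G=\nabla^2\varphi^*,\qquad\tau=G^{-1},\qquad R(x)=x^TG(x)x,\qquad\Gamma(u,v)=\nabla u^T\tau\nabla v,\qquad\Gamma(u)=\Gamma(u,u).
\]
Note that $(Vu)^2\le R\,\Gamma(u)$ and $|x|^2\le n^9R$. The map $y$ is $n^{36}$-Lipschitz with mean zero under $\mu$, so $|y(x)|\le n^{36}(|x|+n)$. Hence
\begin{equation}\label{eq:eps}
\varepsilon G\preceq I,\qquad\varepsilon^2y^TGy\le n^{-4}(1+R).
\end{equation}

The metric $G$ is complete, and we write $\dist$ for its distance. Let $Lu=\mu^{-1}\mathrm{div}(\mu\tau\nabla u)$ and $S_h=e^{hL}$. Let $\partial_k$ be the derivative along the $k$th column of $\tau^{1/2}$, and put
\[
T_k=\tau^{-1/2}(\partial_k\tau)\tau^{-1/2},\qquad|T|^2=\sum_k\|T_k\|_F^2,\qquad T_V=\tau^{-1/2}(V\tau)\tau^{-1/2}.
\]
The entries $T_{ijk}$ of $T_k$ are third derivatives of $\varphi$, so they are symmetric in all three indices. The Monge--Amp\`ere equation reads $\log\det\nabla^2\varphi=W(\nabla\varphi)-\varphi-\varepsilon|y|^2/2+\text{const}$. Differentiating it once and twice, and using the form of $L$ given in (F3), we obtain
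\begin{align}
(\tr T_k)_{k\le d}&=\tau^{1/2}\nabla W-\tau^{-1/2}(x+\varepsilon y),\qquad Lu=\tr(\tau\nabla^2u)-(x+\varepsilon y)\cdot\nabla u,\label{eq:ma1}\\
\tau^{-1/2}(L\tau)\tau^{-1/2}&=\sum_kT_k^2+\tau^{1/2}\nabla^2W\,\tau^{1/2}-I-\varepsilon G.\label{eq:ma2}
\end{align}
By (F3) the Bakry--\'Emery tensor satisfies $\Ric\succeq G/2$, and $\Ric(x,x)\ge\|T_V\|_F^2/4$ at the point $x$.

\subsection{Hardy inequalities}

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and put $\|u\|_{H^1}^2=\int(u^2+\Gamma(u))\,d\mu$ and $\|u\|_{H^2}=\|(1-L)u\|$. For a function $a\ge0$, and for a kernel $K$ which leaves $\mu$ invariant, define
\[
[a]=\sup_u\frac{\int au^2\,d\mu}{\|u\|_{H^1}^2},\qquad
[K]=\sup_u\frac{\iint(u(x)-u(z))^2\,\mu(dx)K(x,dz)}{\|u\|_{H^1}^2}.
\]
It suffices to take $u\in C_c^\infty$. The spectral theorem and the triangle inequality give
\begin{equation}\label{eq:rules}
[S_h]\le2h,\qquad[KK']\le2[K]+2[K'],\qquad[Ka]\le2[a]+4[K]\quad\text{if }0\le a\le2 .
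\end{equation}

We need two further rules. First, if a quadratic form satisfies $0\le\mathcal Q(u)\le4\|u\|^2$, then
\begin{equation}\label{eq:interp}
\mathcal Q(u)\le t\|u\|_{H^1}^2+t^2\|u\|_{H^2}^2\ \text{ on }C_c^\infty\quad\Longrightarrow\quad\mathcal Q(u)\le Ct\|u\|_{H^1}^2 .
\end{equation}
Indeed, the hypothesis extends to the domain of $L$. Apply it to the spectral projection of $u$ on $\{1-L\le1/t\}$, and apply $\mathcal Q\le4\|\cdot\|^2$ to the remainder.

Second, the integrated Bochner formula gives $\|Lu\|^2\ge\int(|\Hess u|^2+\Gamma(u)/2)\,d\mu$, where $\Hess$ is the Riemannian Hessian. Since $\Gamma(\sqrt{\Gamma(u)})\le|\Hess u|^2$, it follows that
\begin{equation}\label{eq:grad}
\int a\,\Gamma(u)\,d\mu\le2[a]\,\|Lu\|^2
\end{equation}
for $u\in C_c^\infty$, and by Fatou's lemma for all $u$ in the domain of $L$.

The next lemma contains \eqref{eq:hardyintro}. Integrating \eqref{eq:ma2} against functions of $\tau$ is a method from \cite{kolesnikov,klartag}. Here we use a very small power of $\tau$ and keep an arbitrary weight $u^2$.

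\begin{Lemma}\label{lem:hardy}
We have
\[
\bigl[|T|^2\bigr]+\bigl[\tr(\tau\nabla^2W)\bigr]\le Cd\ell^2,\qquad[R]\le Cd^2\ell^2,\qquad\bigl[|VW|\bigr]\le Cd\ell,
\]
and for $u\in C_c^\infty$
\begin{equation}\label{eq:radial}
\int\bigl(u^2\|T_V\|_F^2+(Vu)^2\bigr)\,d\mu\le Cn^2\ell^2\|u\|_{H^2}^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $p=1/\ell$ and $\Phi=p^{-1}\tr\tau^p$. The eigenvalues $\lambda_i$ of $\tau$ satisfy $c\le\lambda_i^p\le C$. In a basis which diagonalises $\tau$ at the point considered, the chain rule gives
\[
L\Phi=\tr(\tau^{p-1}L\tau)+\sum_{i,j,k}\frac{\lambda_i^{p-1}-\lambda_j^{p-1}}{\lambda_i-\lambda_j}\,\lambda_i\lambda_j\,T_{ijk}^2,
\]
with the quotient read as a derivative if $\lambda_i=\lambda_j$. Substitute \eqref{eq:ma2}, symmetrise in $i$ and $j$, and write $\lambda_i=me^s$ and $\lambda_j=me^{-s}$. The coefficient of $T_{ijk}^2$ becomes
\[
m^p\Bigl(\cosh(ps)-\frac{\sinh((1-p)s)}{\sinh s}\Bigr)\ge p\,m^p .
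\]
Hence $L\Phi\ge cp|T|^2+c\tr(\tau\nabla^2W)-Cd$. Also $\Gamma(\Phi)=\sum_k(\tr\tau^pT_k)^2\le Cd|T|^2$. Since $\int u^2L\Phi\,d\mu=-2\int u\,\Gamma(u,\Phi)\,d\mu$,
\[
\int u^2\bigl(p|T|^2+\tr(\tau\nabla^2W)\bigr)\,d\mu\le Cd\|u\|^2+C\sqrt d\,\bigl\|u|T|\bigr\|\,\|u\|_{H^1}.
\]
Absorbing the factor $\|u|T|\|$ into the left-hand side proves the first bound.

Next, \eqref{eq:ma1} and \eqref{eq:eps} give
\[
R-2VW\le|\tau^{1/2}\nabla W-\tau^{-1/2}x|^2\le2d|T|^2+2n^{-4}(1+R),
\]
while integration by parts gives
\[
\int u^2\,VW\,d\mu=\int(d\,u^2+2u\,Vu)\,d\mu\le d\|u\|^2+2\|u\sqrt R\|\,\|u\|_{H^1}.
\]
Combining these and absorbing $\|u\sqrt R\|$ proves the bound on $[R]$. The bound on $[|VW|]$ then follows from the last display, because $|VW|\le VW+Cd$.

Finally let $\psi(x)=\varphi(y(x))$. Then $\tau\nabla\psi=x$, so $\Gamma(\psi)=R$ and $L\psi=d-VW$. Bochner's formula gives
\[
\tfrac12LR\ge|\Hess\psi|^2+\tfrac14\|T_V\|_F^2-V(VW).
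\]
As $\Gamma(R)\le4R|\Hess\psi|^2$, we have
\[
\tfrac12\int u^2LR\,d\mu=-\int u\,\Gamma(u,R)\,d\mu\le\int\bigl(u^2|\Hess\psi|^2+R\,\Gamma(u)\bigr)\,d\mu .
\]
Therefore $\frac14\int u^2\|T_V\|_F^2\,d\mu\le\int R\,\Gamma(u)\,d\mu+\int u^2\,V(VW)\,d\mu$. The first term on the right also bounds $\int(Vu)^2d\mu$, and by \eqref{eq:grad} it is at most $Cd^2\ell^2\|Lu\|^2$. The second is at most $Cn^2\ell^2\|u\|_{H^1}^2$, by Lemma \ref{lem:mu}(b) and the bounds already proved.
\end{proof}

\subsection{Comparison with the diffusion}

In this section $n^{-22}\le h\le n^{-1}$, and $d_H$ is the Hellinger distance. As in \cite{chewi}, we control rejections by comparing the proposal with a kernel for which $\mu$ is exactly invariant. The representation of a martingale as a Brownian motion with drift in the next proof is taken from \cite{emz}.

\begin{Lemma}\label{lem:gauss}
Let $N_h(x,\cdot)=\N(e^{-h}x,2h\tau(x))$ and $g(x)=d_H^2(S_h(x,\cdot),N_h(x,\cdot))$. Then $[g]\le Cn\ell^3h$.
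\end{Lemma}

\begin{proof}
Let $(X_s)$ be the diffusion with generator $L$. It does not explode, because $\tau$ is bounded and the drift is Lipschitz. Put
\[
a=d+|T|^2+\tr(\tau\nabla^2W)+\varepsilon^2y^TGy,\qquad\omega(x)=\E_x\Bigl[1\wedge\int_0^ha(X_s)\,ds\Bigr].
\]
Then $\omega\ge dh$, and $[a]\le Cn\ell^2$ by Lemma \ref{lem:hardy} and \eqref{eq:eps}. If $X_0\sim\mu$ and $u\in C_c^\infty$, then
\[
\int u^2\omega\,d\mu\le2\,\E\int_0^h(u^2a)(X_s)\,ds+2\,\E\sup_{s\le h}(u(X_s)-u(X_0))^2\le Cn\ell^2h\|u\|_{H^1}^2+Ch^2\|Lu\|^2,
\]
by It\^o's formula and Doob's inequality. So $[\omega]\le Cn\ell^2h$ by \eqref{eq:interp}, and it suffices to prove that
\begin{equation}\label{eq:gpoint}
g\le C\ell\,\omega+hn^{-2}(1+R).
\end{equation}

Fix $X_0=x$. Write $\tau_0=\tau(x)$ and $\Delta_s=\tau_0^{-1/2}\tau(X_s)\tau_0^{-1/2}-I$. Let $\sigma$ be the first time at which $\|\Delta_s\|_F=1/2$, or $\int_0^sa(X_r)\,dr=1$, or $s=h$. Before $\sigma$, the drift of $\Delta$ has Frobenius norm at most $Ca(X_s)$ by \eqref{eq:ma2}, and the quadratic variations of its entries grow at total rate at most $C|T(X_s)|^2$. By the inequalities of Doob and Markov,
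\[
\E\sup_{s\le\sigma}\|\Delta_s\|_F^2\le C\omega(x),\qquad\Prob(\sigma<h)\le C\omega(x).
\]

For a suitable Brownian motion $B$, the process $Z_s=(2\tau_0)^{-1/2}(e^sX_s-x)$ satisfies
\[
dZ_s=\beta_s\,ds+M_s\,dB_s,\qquad\beta_s=-e^s(2\tau_0)^{-1/2}\varepsilon y(X_s),\qquad M_s=e^s(I+\Delta_s)^{1/2}.
\]
Before $\sigma$ we have $|\beta_s|^2\le Ca(X_s)$ and $\|M_s-I\|_F^2\le C(\|\Delta_s\|_F^2+dh^2)$. Define $\hat Z$ with coefficients $(\hat\beta,\hat M)$ equal to $(\beta,M)$ before $\sigma$ and to $(0,I)$ afterwards. Run it until time $h'=h+\eta$, where $\eta\le h^2$ is a fixed negative power of $n$ chosen below. By the stochastic Fubini theorem,
\[
\hat Z_{h'}=B_{h'}+\int_0^{h'}(\hat\beta_s+v_s)\,ds,\qquad v_s=\int_0^s\frac{\hat M_r-I}{h'-r}\,dB_r .
\]
By (F5), the relative entropy of $\hat Z_{h'}$ with respect to $\N(0,h'I)$ is at most
\[
\E\int_0^h|\hat\beta_s|^2\,ds+\int_0^h\frac{\E\|\hat M_r-I\|_F^2}{h'-r}\,dr\le C\bigl(1+\log(h'/\eta)\bigr)\omega(x)\le C\ell\,\omega(x).
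\]
On $\{\sigma=h\}$ we have $\hat Z_{h'}=Z_h+B_{h'}-B_h$. In the variable $Z_h$ the distribution $N_h(x,\cdot)$ becomes $\N(0,e^{2h}hI)$, whose squared Hellinger distance from $\N(0,h'I)$ is at most $Cdh^2$. By (F6), therefore, $g(x)\le C\ell\,\omega(x)+C\eta\,\mathcal I(Z_h)$, where $\mathcal I$ is the Euclidean Fisher information.

A crude bound on the last term is enough. If $p$ is the density of $S_h(x,\cdot)$ with respect to $\mu$, then
\[
\mathcal I(Z_h)\le2n^9\,\mathcal I(X_h)\le n^C\Bigl(\int\frac{\Gamma(p)}p\,d\mu+\E_x|\nabla W(X_h)|^2\Bigr)\le n^C(1+|x|^2)\le n^C(1+R(x)).
\]
Here we used (F4), Lemma \ref{lem:mu}(a) and the bound $\E_x|X_h|^2\le n^C(1+|x|^2)$, which follows from It\^o's formula. The exponents do not depend on $\eta$, so a suitable choice of $\eta$ gives \eqref{eq:gpoint}.
\end{proof}

Write $q_h(x,\cdot)$ for the density of $\N(x,2h\tau(x)+h^2xx^T)$.

\begin{Lemma}\label{lem:edges}
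There are a kernel $K$ with density $k$ which leaves $\mu$ invariant, and a set $A\subset\R^d\times\R^d$, such that
\begin{enumerate}
\item[(i)] $\|K(x,\cdot)-K(x',\cdot)\|_{TV}\le\dist(x,x')/\sqrt h$;
\item[(ii)] $[K]+[b]\le Cn\ell^3h$, where $b(x)=K(x,\{z:(x,z)\notin A\})$;
\item[(iii)] $\mu(x)k(x,z)\le C\,\bigl(\mu(x)q_h(x,z)\wedge\mu(z)q_h(z,x)\bigr)$ almost everywhere on $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $D_0$ be the kernel which moves $x$ to $e^\zeta x$, with $\zeta$ uniform on $[-h,h]$. In the coordinates $x=e^s\theta$ with $|\theta|=1$, the density of $\mu$ is $\varrho(s)=e^{sd}\mu(e^s\theta)$. Let $D$ be the reversible kernel which accepts this move with probability $1\wedge\varrho(s+\zeta)/\varrho(s)$, and let $r(x)$ be its rejection probability. We take $K=S_hD$, so that (i) follows from (F4). The time reversal of $K$ is $\tilde K=DS_h$.

The function $\varrho$ is log-concave in $e^s$, so on any interval it is at least the smaller of its two endpoint values. Hence, for smooth $F$ with values in a Hilbert space,
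\begin{equation}\label{eq:ray}
\iint|F(x)-F(z)|^2\,\mu(dx)D(x,dz)\le h^2\int|VF|^2\,d\mu .
\end{equation}
With \eqref{eq:radial} and \eqref{eq:interp} this gives $[D]\le Cn\ell h$.

Let $\Psi(x)\in L^2(\R^d)$ be the square root of the density of $\N(0,\tau(x))$. It is a unit vector, and $|V\Psi|^2=\|T_V\|_F^2/8$. Put $\kappa(x)=\int|\Psi(x)-\Psi(z)|^2D(x,dz)$. We have
\[
u(x)^2|\Psi(x)-\Psi(z)|^2\le2|(u\Psi)(x)-(u\Psi)(z)|^2+2(u(x)-u(z))^2,
\]
so the same three results give $[\kappa]\le Cn\ell h$.

For the rejection probability, note that along a ray
\[
u(s)^2(\varrho(s)-\varrho(s'))_+\le|(u^2\varrho)(s)-(u^2\varrho)(s')|+|u(s)^2-u(s')^2|\,(\varrho(s)\wedge\varrho(s')).
\]
As $\varrho'=(d-VW)\varrho$, integration gives $\int u^2r\,d\mu\le h\int(u^2|d-VW|+4|u\,Vu|)\,d\mu$. By Lemma \ref{lem:hardy} and $(Vu)^2\le R\,\Gamma(u)$ we obtain $[r]\le Cn\ell h$.

Now let $Q'(x,\cdot)=\E\,\N(e^{\zeta-h}x,2h\tau(x))$. Compare $K=S_hD$ in turn with $S_hD_0$, $N_hD_0$ and $Q'$. The last two differ only by a factor $e^{2\zeta}$ in the covariance. Similarly, compare $\tilde K$ with $DN_h$, then replace the covariance by its value at the starting point, and then replace $D$ by $D_0$, which gives $Q'$. By (F6),
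\[
d_H^2(K(x,\cdot),Q'(x,\cdot))\le C(S_hr+g+dh^2)(x),\qquad d_H^2(\tilde K(x,\cdot),Q'(x,\cdot))\le C(Dg+\kappa+r)(x).
\]
By \eqref{eq:rules} and Lemma \ref{lem:gauss}, both right-hand sides have $[\,\cdot\,]\le Cn\ell^3h$, and so does $K$. Let
\[
A=\{(x,z):k(x,z)\le4q'(x,z)\ \text{ and }\ \tilde k(z,x)\le4q'(z,x)\}.
\]
If $(X,Z)$ has law $\mu(dx)K(x,dz)$, then $(Z,X)$ has law $\mu(dz)\tilde K(z,dx)$, and
\[
\int u^2b\,d\mu\le\E\bigl[u(X)^2\I_{k(X,Z)>4q'(X,Z)}\bigr]+2\,\E\bigl[u(Z)^2\I_{\tilde k(Z,X)>4q'(Z,X)}\bigr]+2\,\E(u(X)-u(Z))^2 .
\]
Together with (F6) this proves (ii).

Finally, $q_h(x,\cdot)$ and $q'(x,\cdot)$ are both mixtures of $\N((1+\xi)x,2h\tau(x))$ over $\xi$. In the first, $\xi\sim\N(0,h^2)$. In the second, $\xi$ lies in $[-2h,0]$ and has density at most $C/h$. So $q'\le Cq_h$, and (iii) follows from $\mu(x)k(x,z)=\mu(z)\tilde k(z,x)$.
\end{proof}

\subsection{Combining the step sizes}

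For $0\le j\le J$ let $K_j$, $A_j$ and $b_j$ be given by Lemma \ref{lem:edges} with $h=h_j$, except that we set $A_J=\R^d\times\R^d$ and $b_J=0$. Put
\[
\mathcal D_j(f)=\iint_{A_j}(f(x)-f(z))^2\,\mu(dx)K_j(x,dz).
\]

\begin{Lemma}\label{lem:glue}
Every bounded measurable $f$ satisfies $\Var_\mu f\le Cn\ell^5\sum_{j=0}^J\mathcal D_j(f)$.
\end{Lemma}

\begin{proof}
We construct a Lipschitz approximation to $f$ and apply a weighted Poincar\'e inequality to it.

\emph{A Lipschitz substitute for $b_j$.} Fix $j<J$. Let $X\sim\mu$, and given $X$ draw $Y\sim K_j(X,\cdot)$ and $Y'\sim K_{j+1}(X,\cdot)$ independently. Let $E$ be the event that $(X,Y)\in A_j$ and $(X,Y')\in A_{j+1}$, and let $\rho(Y,Y')=\Prob(E\mid Y,Y')$. Define
\[
\beta_j(x)=\E[1-\rho(Y,Y')\mid X=x],\qquad e_j(x)=\E[\rho(Y,Y')(f(Y)-f(Y'))^2\mid X=x].
\]
Then $\int e_j\,d\mu=\E[\I_E(f(Y)-f(Y'))^2]\le2\mathcal D_j(f)+2\mathcal D_{j+1}(f)$. By Lemma \ref{lem:edges}(i), $\beta_j$ is Lipschitz with $\Gamma(\beta_j)\le C/h_j$. Since $\E[u(Y)^2(1-\rho)]=\E[u(Y)^2\I_{E^c}]$, passing from $u(X)$ to $u(Y)$ and back gives
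\[
\int u^2\beta_j\,d\mu\le4\,\E[u(X)^2\I_{E^c}]+6\,\E(u(X)-u(Y))^2 .
\]
So $[\beta_j]\le Cn\ell^3h_j$, and
\[
w=\frac1{h_0}+\sum_{j<J}\frac{\beta_j}{h_j}\qquad\text{satisfies}\qquad[w]\le Cn\ell^4 .
\]
We also put $e_J(x)=\int(f(z)-f(x))^2K_J(x,dz)$, so that $\int e_J\,d\mu=\mathcal D_J(f)$.

\emph{Trimmed means.} For $j\le J$ let $F_{j,x}$ be the distribution function of $f$ under $K_j(x,\cdot)$, and let $m_j^-(x)$ and $m_j^+(x)$ be its lower and upper quartiles. Let $m_j(x)\in[m_j^-(x),m_j^+(x)]$ be the mean of the distribution function $\clip(5F_{j,x}-2)$. Then
\[
m_j(x)-m_j(x')=\int_\R\bigl(\clip(5F_{j,x'}(t)-2)-\clip(5F_{j,x}(t)-2)\bigr)\,dt .
\]
If $\|K_j(x,\cdot)-K_j(x',\cdot)\|_{TV}<3/20$, the integrand vanishes outside $[m_j^-(x),m_j^+(x)]$. Hence $m_j$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:trim}
\Gamma(m_j)\le25\,(m_j^+-m_j^-)^2/h_j .
\end{equation}

Suppose that $j<J$ and $\beta_j(x)\le1/32$. Given $X=x$, the event $\{f(Y)\le m_j^-,\ f(Y')\ge m_{j+1}^+\}$ has probability at least $1/16$, so the expectation of $\rho$ over it is at least $1/32$. Thus $m_{j+1}^+-m_j^-\le\sqrt{32e_j}$ at $x$, and in the same way $m_j^+-m_{j+1}^-\le\sqrt{32e_j}$. This gives the first of the following bounds, and Chebyshev's inequality gives the second:
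\begin{equation}\label{eq:range}
m_j^+-m_j^-+|m_j-m_{j+1}|\le C\sqrt{e_j}\ \text{ on }\{\beta_j\le\tfrac1{32}\},\qquad m_J^+-m_J^-+|m_J-f|\le C\sqrt{e_J}.
\end{equation}

\emph{Gluing.} For $0\le j<J$ let $\chi_j=\clip(2-64\beta_j)$ and $\Pi_j=\min_{j\le i<J}\chi_i$. Put $\Pi_{-1}=0$, $\Pi_J=1$ and
\[
v=m_J+\sum_{j<J}\Pi_j(m_j-m_{j+1}).
\]
Then $v$ is bounded and Lipschitz, and almost everywhere
\[
\nabla v=\sum_{j\le J}(\Pi_j-\Pi_{j-1})\nabla m_j+\sum_{j<J}(m_j-m_{j+1})\nabla\Pi_j .
\]
The terms with index $j$ vanish almost everywhere on $\{\Pi_j=0\}$, and elsewhere \eqref{eq:range} applies. If $\Pi_j>\Pi_{j-1}$, then either $j=0$ or $\beta_{j-1}>1/64$, so $1/h_j\le128w$. The gradient of $\chi_i$ vanishes where $\beta_i<1/64$, so $\Gamma(\chi_i)\le Cw$, and hence $\Gamma(\Pi_j)\le Cw$. With \eqref{eq:trim} we conclude that $\sqrt{\Gamma(v)/w}+|v-f|\le C\sum_{j\le J}\sqrt{e_j}$. Therefore
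\[
\int\frac{\Gamma(v)}w\,d\mu+\|v-f\|^2\le C\ell\sum_{j\le J}\mathcal D_j(f).
\]

\emph{The weighted Poincar\'e inequality.} By (F4) we can solve $-Lu=v-\int v\,d\mu$. By \eqref{eq:grad},
\[
\Var_\mu v=\int\Gamma(v,u)\,d\mu\le\Bigl(\int\frac{\Gamma(v)}w\,d\mu\Bigr)^{1/2}\bigl(2[w]\Var_\mu v\bigr)^{1/2}.
\]
So $\Var_\mu v\le2[w]\int\Gamma(v)/w\,d\mu$, and the lemma follows from $\Var_\mu f\le2\Var_\mu v+2\|v-f\|^2$.
\end{proof}

\subsection{Returning to the target}\label{a:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to consider bounded $f$ with $\int f\,d\pi=0$ and $\int f^2d\pi=1$. Write $\Dir_j=\Dir(P_j,f)$ and $\Dir_*=\Dir(P_*,f)$. Let $\vartheta=\clip(2-2W/n^2)$, which equals one on $\{W\le n^2/2\}$ and vanishes outside $\Omega$. We will apply Lemma \ref{lem:glue} to $\vartheta f$.

\emph{The kernel $P_*$.} Let $\phi_d$ be the standard Gaussian density, and let $Z$ have density proportional to $\phi_d(z)(1-|z|^2/(4d))_+^2$. By Jensen's inequality this density is at most $2\phi_d$. Also $|Z|\le2\sqrt d$ and $\mathcal I(Z)\le Cd$. Let $K_*$, with density $k_*$, move $x$ to
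\[
x'=(1-\xi)x+n^{-2}Z,\qquad\xi\text{ uniform on }[4/n,5/n].
\]
The proposal density $q_*$ of $P_*$ has the same description with $\xi\sim\N(0,n^{-2})$ and $Z\sim\N(0,I)$. So $k_*(x,x')\le Cq_*(x,x')$. The reverse move uses $1-\xi'=(1-\xi)^{-1}$ and $Z'=-Z/(1-\xi)$. Since $|\xi'|\le6/n$, $|d\xi'/d\xi|\ge1$ and $|Z'|^2\le|Z|^2+C$, we also have $k_*(x,x')\le Cq_*(x',x)$.

If $k_*(x,x')>0$, then $e^{2/n}x'=(1-t)x+tw$ with $1/n\le t\le5/n$ and $|w|\le1/20$. So $\pi(x)\le C\pi(e^{2/n}x')\le C\pi(x')$ by \eqref{eq:U}. Using \eqref{eq:dir} and $\int k_*(x,x')\,dx=\E(1-\xi)^{-d}\le C$, we obtain
\begin{equation}\label{eq:star}
\iint(f(x)-f(x'))^2\,\pi(dx)K_*(x,dx')\le C\Dir_*,\qquad(\pi K_*)(x)\le C\pi(e^{2/n}x)\le C\pi(x).
\end{equation}
Let $m=\int\vartheta f\,d\mu$, so that $|m|\le C$ by Lemma \ref{lem:mu}(c). By \eqref{eq:star} and Lemma \ref{lem:mu}(d),
\begin{equation}\label{eq:A}
1\le\int(f-m)^2d\pi\le C\Dir_*+2\int(f-m)^2\,d(\pi K_*)\le C\Dir_*+C\Var_\mu(\vartheta f)+Ce^{-n/2}.
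\end{equation}

\emph{The smallest step size.} Write $\vartheta f=\vartheta(f-K_*f)+\vartheta K_*f$. By \eqref{eq:star} and Lemma \ref{lem:mu}(c), the first part has squared $L^2(\mu)$ norm at most $C\Dir_*$. The Cauchy--Schwarz inequality gives $|\nabla K_*f|^2\le Cdn^4K_*(f^2)$. Also $|\nabla\vartheta|\le Cn^2$, $\tau\preceq n^9I$ and $\int K_*(f^2)\,d\pi\le C$. Hence $\|\vartheta K_*f\|_{H^1}^2\le Cn^{14}$. As $h_J\le n^{-21}$,
\begin{equation}\label{eq:B}
\mathcal D_J(\vartheta f)\le C\Dir_*+Cn^{14}[K_J]\le C\Dir_*+n^{-4}.
\end{equation}

\emph{The other step sizes.} Let $j<J$ and $\Theta(x,z)=\mu(x)q_{h_j}(x,z)\wedge\mu(z)q_{h_j}(z,x)$. By Lemma \ref{lem:edges}(iii),
\[
\mathcal D_j(\vartheta f)\le C\iint\bigl((\vartheta f)(x)-(\vartheta f)(z)\bigr)^2\,\Theta(x,z)\,dx\,dz .
\]
Pairs with $W(x)\vee W(z)\le n^2/2$ contribute at most $C\Dir_j$, by Lemma \ref{lem:mu}(c) and \eqref{eq:dir}. By symmetry the other pairs contribute at most $C\int_\Omega f(x)^2\,\Xi(x)\,dx$, where
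\[
\Xi(x)=\int\Theta(x,z)\,\I\{W(x)\vee W(z)>n^2/2\}\,dz .
\]
If $n^2/8<W(x)\le n^2$, then $\Xi(x)\le\mu(x)\le Ce^{-n/16}\pi(x)$. If $W(x)\le n^2/8$, then the bounds $q_{h_j}\le n^{Cd}$ and $\int e^{-W/2}\le n^{Cd}$ give
\[
\Xi(x)\le n^{Cd}\mu(W>n^2/2)\le n^{Cd}e^{-n^2/8}\mu(x)\le e^{-n}\pi(x).
\]
Therefore
\begin{equation}\label{eq:C}
\mathcal D_j(\vartheta f)\le C\Dir_j+n^{-4}.
\end{equation}

Lemma \ref{lem:glue} and \eqref{eq:A}--\eqref{eq:C} now give
\[
1\le Cn\ell^5\Bigl(\Dir_*+\sum_{j<J}\Dir_j\Bigr)+C\ell^6n^{-3}.
\]
The last term is at most $1/2$ if $C_0$ is large. Since $J+1\le C\ell$, it follows that $\Dir(P,f)\ge c/(n\ell^6)$. Fixing $C_0$ completes the proof.
\end{proof}

\subsection{Upper bounds on the gap}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
The proposed increment has a density which does not depend on the state, and it gives one of the $2^d$ orthants probability at most $2^{-d}$. Consider the vertex at which this orthant points into the cube. As $x$ tends to that vertex, the probability that the proposal lies in the cube has upper limit at most $2^{-d}$. Take $f$ to be the indicator of a shrinking neighbourhood of the vertex.
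\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The notation of this proof is independent of the preceding ones, and $d$ is large throughout. Put
\[
l=\log d,\qquad M=7e^8l,\qquad s=2M/d,\qquad b=s^{-1/2},\qquad\varrho^2=40\,l\,s,
\]
and define the shells $S=\{1-s\le|y|\le1\}$ and $S'=\{1-3s\le|y|\le1\}$. Let $\{a_i\}$ be a Poisson process on $\R^d$ with intensity $\kappa\,\N(0,I)$, and let
\[
\mathcal K=\{y:|y|\le1\text{ and }a_i\cdot y\le b\text{ for all }i\}.
\]
The expected number of constraints violated by a point of norm $r$ is $v(r)=\kappa\bar\Phi(b/r)$, where $\bar\Phi$ is the Gaussian tail function. Choose $\kappa$ so that $v(1)=M$, and note that $\kappa\le e^d$. The usual bounds on Mills' ratio give $b^2r^{-3}\le(\log v)'(r)\le2b^2r^{-3}$ for $r\le1$. Hence
\begin{equation}\label{eq:v}
v(r)\ge e^{-7}M\quad(r\ge1-3s),\qquad v(r)\le d^{-5}M\quad(r\le1-\varrho^2/8).
\end{equation}

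Each point of the ball lies in $\mathcal K$ with probability at least $e^{-M}$. So with probability at least $e^{-M}/2$,
\begin{equation}\label{eq:vol}
\mathcal K\text{ occupies a fraction at least }e^{-M}/2\text{ of the unit ball.}
\end{equation}
Except with probability $e^{-d}$ we have $|a_i|\le d$ for all $i$, and then $\mathcal K\supset\{|y|\le1/d\}$.

\emph{A spread-out distribution misses $\mathcal K\cap S'$.} Let $\gamma'$ be a fixed distribution which gives each ball of radius $\varrho$ mass at most $2d^{-10}$. Let $p=d^3$ and draw $2p$ independent points from $\gamma'$. Given its predecessors, each point is within $\varrho$ of one of them with probability at most $4d^{-7}$. So, except with probability $(16d^{-7})^p$, some $p$ of the points are pairwise more than $\varrho$ apart.

Suppose that these $p$ points lie in $S'$. A constraint violated by two of them is violated by their midpoint, which has norm at most $1-\varrho^2/8$. By \eqref{eq:v} and Bonferroni's inequality, the expected number of constraints violated by at least one of them is at least $pe^{-7}M-p^2d^{-5}M\ge7pl$. They therefore all lie in $\mathcal K$ with probability at most $d^{-7p}$. It follows that $\E[\gamma'(\mathcal K\cap S')^{2p}]\le(17d^{-7})^p$, and by Markov's inequality
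\begin{equation}\label{eq:tail}
\Prob\bigl(\gamma'(\mathcal K\cap S')>d^{-2}\bigr)\le e^{-d^3}.
\end{equation}

\emph{All spread-out Gaussians at once.} Call $\gamma=\N(x,\sigma\sigma^T)$, with $|x|\le1$, \emph{spread} if it gives each ball of radius $2\varrho$ mass at most $d^{-10}$. If $\sigma$ has operator norm greater than $d^2$, then $\gamma$ gives the unit ball mass at most $d^{-2}$. Otherwise round the entries of $x$ and $\sigma$ to multiples of $d^{-6}$ to obtain $x'$ and $\sigma'$, and let $\gamma'$ be the law of $(x'+\sigma'Z)/(1+1/d)$, where $Z\sim\N(0,I)$. There are at most $e^{Cd^2l}$ such laws.

Except with probability $e^{-d}$, the points $x+\sigma Z$ and $x'+\sigma'Z$ are within $d^{-2}$ of each other. So \eqref{eq:tail} applies to $\gamma'$ when $\gamma$ is spread. If $\mathcal K\supset\{|y|\le1/d\}$, convexity also gives $\gamma(\mathcal K\cap S)\le\gamma'(\mathcal K\cap S')+e^{-d}$. Since $e^{Cd^2l-d^3}+e^{-d}<e^{-M}/2$, we can fix $\mathcal K$ satisfying \eqref{eq:vol} such that $\gamma(\mathcal K\cap S)\le2d^{-2}$ for every spread $\gamma$.

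\emph{The remaining Gaussians.} Let $x\in S$ and $Y\sim\N(x,\Sigma)$, and suppose that $\Prob(|Y-z|\le2\varrho)>d^{-10}$ for some $z$. Then
\[
\det(I+\Sigma/\varrho^2)^{-1/2}\ge\E\,e^{-|Y-z|^2/(2\varrho^2)}\ge e^{-2}d^{-10}.
\]
So at most $Cl$ eigenvalues of $\Sigma$ exceed $\varrho^2$, and the others sum to at most $Cl\varrho^2$. Split $Y-x=\xi_1+\xi_2$ accordingly. Except with probability $d^{-2}$ we have $|\xi_2|^2\le Cl\varrho^2$. If this holds and $Y\in S$, then
\[
\bigl|2x\cdot(Y-x)+|\xi_1|^2\bigr|\le\bigl||Y|^2-|x|^2\bigr|+|\xi_2|^2\le s_1,\qquad s_1=Cl^3/d .
\]

The pair $(\xi_1,\,x\cdot(Y-x))$ is a linear image of a standard Gaussian vector in dimension $k\le Cl$. Condition on the direction of that vector. Its length $r$ has the $\chi_k$ density $p_k$, which satisfies $rp_k(r)\le C\sqrt k$. The quantity $2x\cdot(Y-x)+|\xi_1|^2$ has the form $g(r)=\alpha r+\beta r^2$, where $|\xi_1|^2=\beta r^2=rg'(r)-g(r)$. A non-constant quadratic takes each value at most twice, so
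\[
\E\bigl[|\xi_1|^2\,\I\{|g(r)|\le s_1\}\bigr]\le s_1+C\sqrt k\int_{|g|\le s_1}|g'(r)|\,dr\le C\sqrt k\,s_1 .
\]
Combining the two cases, for every $x\in S$ and every $\Sigma$,
\begin{equation}\label{eq:jump}
\E\bigl[|Y-x|^2\,\I\{Y\in\mathcal K\cap S\}\bigr]\le Cl^4/d .
\end{equation}

\emph{Conclusion.} Let $\pi$ be uniform on $\mathcal K$. By \eqref{eq:vol}, $\pi(S^c)\le2e^{M-ds}\le d^{-2}$. Also every ball of radius $1/2$ has mass at most $2e^M2^{-d}\le1/2$, so $\sum_i\Var_\pi x_i\ge1/8$. If $X_0\sim\pi$ and $X_1\sim P(X_0,\cdot)$, then \eqref{eq:jump} gives
\[
2\sum_i\Dir(P,x_i)=\E|X_1-X_0|^2\le8\pi(S^c)+Cl^4/d .
\]
One of the coordinate functions therefore shows that $\Gap(P)\le Cl^4/d$.
\end{proof}

\section{Needed facts about log-concave measures and diffusions}
\label{app:facts}

\begin{enumerate}
\item[(F1)] \cite[Theorem 5.14]{lv}. If $\pi$ is a log-concave density on $\R^d$ with mean zero and identity covariance, then $\pi(x)\le e^{Cd}\pi(0)$ for all $x$, and $\pi(x)\ge e^{-Cd}\pi(0)$ for $|x|\le1/9$.

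\item[(F2)] \cite{caffarelli}. Let $e^{-F}$ and $e^{-W}$ be probability densities on $\R^d$ such that $F-\alpha|y|^2/2$ is concave and $W-\beta|x|^2/2$ is convex, where $\alpha,\beta>0$. Then the Brenier map $\nabla\varphi$ from the first to the second is $\sqrt{\alpha/\beta}$-Lipschitz. By interior regularity for the Monge--Amp\`ere equation \cite{caffarellireg} and Schauder estimates, if $\varphi$ is strictly convex and $F,W$ are locally $C^{k,\delta}$, then $\varphi$ is locally $C^{k+2,\delta}$.

\item[(F3)] \cite[Lemma 2.1 and Corollary 4.2]{kolesnikov}. Suppose that $F$, $W$ and $\varphi$ are smooth. In the variable $y$, with $(\varphi^{ij})=(\nabla^2\varphi)^{-1}$ and summation over repeated indices, the weighted manifold $(\R^d,\nabla^2\varphi,e^{-F})$ has generator $Lu=\varphi^{ij}u_{ij}-W_j(\nabla\varphi)u_j$ and Bakry--\'Emery tensor
\[
\Ric_{ik}=\tfrac14\varphi^{jl}\varphi^{ms}\varphi_{mil}\varphi_{sjk}+\tfrac12F_{ik}+\tfrac12\varphi_{il}\varphi_{kj}W_{lj}(\nabla\varphi).
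\]
The map $\nabla\varphi$ is a measure-preserving isometry onto $(\R^d,\nabla^2\varphi^*,e^{-W})$.

\item[(F4)] \cite[Chapters 3--5]{bgl}. On a complete weighted manifold with probability measure $\mu$, the space $C_c^\infty$ is a core for $L$, and Bochner's formula holds:
\[
\tfrac12L\Gamma(u)-\Gamma(u,Lu)=|\Hess u|^2+\Ric(\mathrm{grad}\,u,\mathrm{grad}\,u).
\]
Suppose that $\Ric$ is at least half the metric. Then $-L$ has spectral gap at least $1/2$. The reverse Poincar\'e inequality $2h\Gamma(S_hf)\le S_h(f^2)-(S_hf)^2$ gives $\|S_h(x,\cdot)-S_h(x',\cdot)\|_{TV}\le\dist(x,x')/\sqrt h$. If $p_h$ is the density of $S_h(x,\cdot)$ with respect to $\mu$, the reverse logarithmic Sobolev inequality and the logarithmic Harnack inequality give, in turn,
\[
\int\frac{\Gamma(p_h)}{p_h}\,d\mu\le\frac2h\int p_{h/2}\log p_{h/2}\,d\mu\le\frac1{h^2}\int\dist(x,z)^2\,\mu(dz).
\]

\item[(F5)] \cite[Proposition 1]{lehec}. If $B$ is a standard Brownian motion and $v$ is adapted, then the relative entropy of $B_t+\int_0^tv_s\,ds$ with respect to $\N(0,tI)$ is at most $\frac12\E\int_0^t|v_s|^2ds$.

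\item[(F6)] The Hellinger distance, defined by $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, is a metric. Its square is jointly convex, does not increase under a Markov kernel, and is bounded by the relative entropy and by $2\|p-q\|_{TV}$. Directly from the definition,
\[
\int_{p>4q}p\le4d_H^2(p,q),\qquad d_H^2\bigl(\N(m,\Sigma),\N(m,e^s\Sigma)\bigr)\le Cds^2,\qquad d_H^2\bigl(p,\,p*\N(0,\eta I)\bigr)\le\tfrac14\eta\,\mathcal I(p),
\]
where $\mathcal I(p)=4\int|\nabla\sqrt p|^2$. The last bound follows from convexity and $\|\sqrt p-\sqrt{p(\cdot-v)}\|_{L^2}\le\|v\cdot\nabla\sqrt p\|_{L^2}$.
\end{enumerate}

\end{document}
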